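\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Legendre duality and Nash equilibrium in optimal stopping games
by rotating a line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sexton's theorem on optimal stopping games for a one
dimensional diffusion: the two extended Legendre transforms of the gains
functions agree, they yield the value and its semiharmonic characterisation,
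and their contact sets define a Nash equilibrium. The proof rests on one
observation. Through each point between the rescaled gains functions there
passes either a line which does not cross the lower graph before meeting the
upper one, or a chord of the lower graph lying beneath the upper one. This
follows from the connectedness of the set of slopes. No result from the theory
of optimal stopping is used.
\end{abstract}

\noindent{\footnotesize Keywords: optimal stopping games, convex analysis,
Legendre transform.\\
Mathematics Subject Classification: 26A51, 60G40, 91A15.}

\section{Introduction}

This paper concerns the convex analysis behind zero-sum optimal stopping games.
Two players observe a diffusion $X$, and the first to stop ends the game. The
maximiser then receives the discounted value of $G(X)$ or of $H(X)\geq G(X)$,
according to whether the maximiser or the minimiser stopped. For general Markov
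processes, Ekstr\"om and Peskir \cite{EP} obtained a saddle point, and Peskir
\cite{Peskir2} showed that the value solves two dual extremal problems. This is
its `semiharmonic characterisation'.

In one dimension, a change of scale turns harmonic functions into straight
lines. Peskir \cite{Peskir} used this to express the dual problems as two
extensions of the Legendre transform, built from lines which meet one obstacle
before the other, and deduced their equality from \cite{Peskir2}. Sexton
\cite{Sexton} reversed the order for diffusions with natural boundaries. There
the equality is approached analytically, through spike variations, and is then
used to obtain the value, the semiharmonic characterisation and a Nash
equilibrium.

The most direct earlier argument we know is that of Ekstr\"om and Villeneuve
\cite[Lemmas 2.3, 2.4, Theorems 2.5, 4.4]{EV}, which treats the value and the
saddle point for non-negative gains. They construct the least function between
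the obstacles which is concave where it is below the upper one. Its continuity
is proved by a case analysis at the contact set, and its convexity off the lower
obstacle by a local replacement. The value is then identified using one-player
results from \cite{DK} and a further approximation, with several cases, at the
boundaries.

Our aim is a simpler proof of the results of \cite{Sexton}. Its main step is
Lemma \ref{alternative}, which says that every candidate for the value can be
enforced by one of the players with a single straight line. The two extremal
problems therefore have no gap, and the continuity and convexity of the solution
come from representing it as both an infimum and a supremum. The maximiser's
lines are chords over compact intervals, so the boundaries need no separate
treatment.

Several ingredients are borrowed. The lines come from \cite{Peskir}, and lines
are also tilted in the proofs of \cite[Lemma 9]{Sexton} and
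\cite[Theorem 2.5]{EV}. Connectedness is used as in the shooting method for
differential equations. Matching two semicontinuous envelopes is familiar from
Perron's method (see \cite{BS} for games), and envelopes of pieces of harmonic
functions are used for one player in \cite{KM}. Bounding a payoff by a harmonic
martingale is in the spirit of \cite{BL}. The next section fixes the setting and
lists what is to be proved.

\section{Semiharmonic functions and the stopping game}\label{setting}

Let $X$ be a regular diffusion on $I=(a,b)$ which never reaches $a$ or $b$, let
$T_z$ be the hitting time of $z$, and fix $r>0$. We use the following standard
facts (see \cite[V.50]{RW}). There are positive continuous functions $\varphi$
and $\psi$, increasing and decreasing respectively, such that
\begin{equation}\label{laplace}
E_x\bigl[e^{-rT_z};T_z<\infty\bigr]=
\begin{cases}\psi(x)/\psi(z),& z\leq x,\\ \varphi(x)/\varphi(z),& z\geq x,\end{cases}
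\end{equation}
and $F=\varphi/\psi$ is an increasing homeomorphism of $I$ onto $(0,\infty)$.
For $x\in[y,z]\subset I$ the time $T_y\wedge T_z$ is $P_x$-a.s.\ finite, and
$e^{-rt}\varphi(X_t)$ and $e^{-rt}\psi(X_t)$, stopped at this time, are bounded
martingales.

For a function $u$ on $(0,\infty)$ put $\widetilde u=\psi\cdot(u\circ F)$. If
$\ell$ is affine, then $\widetilde\ell$ is a linear combination of $\varphi$ and
$\psi$. Hence $M^\ell_t=e^{-rt}\widetilde\ell(X_t)$ satisfies
\begin{equation}\label{sampling}
E_x\bigl[M^\ell_\rho\bigr]=\widetilde\ell(x)
\qquad\text{for stopping times }\rho\leq T_y\wedge T_z .
\end{equation}
The limit $M^\ell_\infty$ exists a.s., because non-negative local martingales
converge to finite limits.

The gains functions $G\leq H$ are continuous on $I$ and may take either sign.
The hypotheses of \cite{Sexton} are that, for each $x\in I$,
\begin{gather}
E_x[Z]<\infty,\quad\text{where } Z=\sup_{t\geq0}e^{-rt}\bigl(|G(X_t)|+|H(X_t)|\bigr),
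\label{integ}\\
\lim_{t\to\infty}e^{-rt}G(X_t)=\lim_{t\to\infty}e^{-rt}H(X_t)\qquad P_x\text{-a.s.}
\label{boundary}
\end{gather}
For stopping times $\tau$ and $\sigma$, let $R_x(\tau,\sigma)=E_x[Y(\tau,\sigma)]$,
where
\[
Y(\tau,\sigma)=e^{-r\tau}G(X_\tau)\mathbb{I}_{[\tau\leq\sigma]}
+e^{-r\sigma}H(X_\sigma)\mathbb{I}_{[\sigma<\tau]} .
\]
On $[\tau=\sigma=\infty]$ this is read as $\xi=\limsup_{t\to\infty}e^{-rt}G(X_t)$.
The game has a \emph{value} (a Stackelberg equilibrium) if
$\sup_\tau\inf_\sigma R_x=\inf_\sigma\sup_\tau R_x$ for all $x$. A pair
$(\tau^*,\sigma^*)$ is a \emph{saddle point} (a Nash equilibrium) if
$R_x(\tau,\sigma^*)\leq R_x(\tau^*,\sigma^*)\leq R_x(\tau^*,\sigma)$ for all
$\tau,\sigma,x$.

A continuous $U$ is \emph{$r$-superharmonic} on an open set $O$ if
$E_x[e^{-r\rho}U(X_\rho)]\leq U(x)$ whenever $x\in[y,z]\subset O$ and
$\rho\leq T_y\wedge T_z$. It is \emph{$r$-subharmonic} if $-U$ is
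$r$-superharmonic. (If $G\leq U\leq H$ and \eqref{integ}--\eqref{boundary} hold,
dominated convergence extends the inequality to all $\rho$ up to the exit time
from $O$, with the value $\xi$ at infinity.) Among the continuous $U$ with
$G\leq U\leq H$, let $\mathrm{Sup}[G,H)$ consist of those which are
$r$-superharmonic on $\{U<H\}$, and $\mathrm{Sub}(G,H]$ of those which are
$r$-subharmonic on $\{U>G\}$. The dual problems are
\[
\hat V=\inf\mathrm{Sup}[G,H),\qquad \check V=\sup\mathrm{Sub}(G,H].
\]

Now rescale by setting $g=(G/\psi)\circ F^{-1}$ and $h=(H/\psi)\circ F^{-1}$, and
put
\begin{align*}
\cS^+&=\{u\in C(0,\infty): g\leq u\leq h,\ u\text{ is concave on each interval in }\{u<h\}\},\\
\cS^-&=\{u\in C(0,\infty): g\leq u\leq h,\ u\text{ is convex on each interval in }\{u>g\}\}.
\end{align*}
A continuous $u$ is concave on an open interval $J$ exactly when $\widetilde u$
is $r$-superharmonic on $F^{-1}(J)$. This classical fact is \eqref{sampling},
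applied to a supporting line in one direction and to a secant in the other. So
$u\mapsto\widetilde u$ maps $\cS^+$ onto $\mathrm{Sup}[G,H)$ and $\cS^-$ onto
$\mathrm{Sub}(G,H]$.

Section \ref{duality section} uses no probability. It leads to Theorem
\ref{duality}, which is the duality theorem \cite[Theorem 14]{Sexton} under a
weaker boundary condition. In Section \ref{games}, Theorem \ref{value} gives the
value \cite[Theorem 18]{Sexton}, and Theorem \ref{nash} gives the semiharmonic
characterisation and the saddle point \cite[Lemmas 20, 21, Theorem 22]{Sexton}.

\section{Duality for the extended Legendre transform}\label{duality section}

In this section $g\leq h$ are arbitrary continuous functions on $(0,\infty)$, and
closures of intervals are taken in $(0,\infty)$. By \emph{reflection} we mean
replacing $(g,h)$ with $(-h,-g)$, which exchanges the roles of $\cS^+$ and
$\cS^-$.

A \emph{line at $x$} is a function $\ell(y)=\ell_{c,p}(y)=p+c(y-x)$ with slope
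$c\in\R$ and \emph{height} $p\in[g(x),h(x)]$. Let $J_h(\ell)$ and $J_g(\ell)$ be
the components containing $x$ of the open sets $\{\ell<h\}$ and $\{\ell>g\}$.
They are taken to be empty when $p=h(x)$ and $p=g(x)$ respectively.

\begin{definition}
A line $\ell$ at $x$ is \emph{upper} if $\ell\geq g$ on $J_h(\ell)$, and
\emph{lower} if $\ell\leq h$ on $J_g(\ell)$. It is a \emph{chord} if $J_g(\ell)$
has compact closure and is contained in $J_h(\ell)$.
\end{definition}

Chords are lower lines. Every line of height $h(x)$ is upper, and every line of
height $g(x)$ is a chord. The following alternative covers the heights in
between.

\begin{lemma}\label{alternative}
For every $x>0$ and $p\in[g(x),h(x)]$, some line at $x$ of height $p$ is upper or
is a chord.
\end{lemma}

\begin{proof}
We may suppose that $p<h(x)$. Let $C_+$ be the set of slopes $c$ for which there
is $z>x$ with
\begin{equation}\label{escape}
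\ell_{c,p}<h\ \text{ on the closed interval between $x$ and $z$},
\qquad \ell_{c,p}(z)<g(z).
\end{equation}
Define $C_-$ in the same way with $z<x$. Both sets are open. Taking $z$ so close
to $x$ that $h>p$ between them shows that $C_+$ contains all large negative
slopes and $C_-$ all large positive ones. Since $\R$ is connected, some slope
belongs to neither set or to both. The line is upper in the first case and a
chord in the second.
\end{proof}

The inequality in the other direction is the usual maximum principle.

\begin{lemma}\label{comparison}
Let $u\in\cS^+$, $w\in\cS^-$ and $d=w-u$. If $\liminf_{y\downarrow0}d(y)\leq0$
and $\liminf_{z\uparrow\infty}d(z)/z\leq0$, then $w\leq u$.
\end{lemma}

\begin{proof}
Suppose that $d(x)>0$, and let $J$ be the component of $\{d>0\}$ containing $x$.
On $J$ we have $u<h$ and $w>g$, so $d$ is convex there. For $y<x<z$ in $J$,
\[
d(x)\leq\frac{z-x}{z-y}\,d(y)+\frac{x-y}{z-y}\,d(z)\leq d(y)+x\,\frac{d(z)}{z}.
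\]
The function $d$ vanishes at any endpoint of $J$ in $(0,\infty)$, and the
hypothesis applies at $0$ and $\infty$. Letting $y$ and $z$ tend to the endpoints
along suitable sequences gives $d(x)\leq0$, a contradiction.
\end{proof}

Together the two lemmas solve the extremal problem, with no condition at the
boundaries.

\begin{proposition}\label{envelope}
The function $v=\inf\cS^+$ belongs to $\cS^+\cap\cS^-$, and for every $x>0$
\begin{equation}\label{minimax}
v(x)=\min\{\ell(x):\ell\text{ is an upper line at }x\}
=\sup\{\ell(x):\ell\text{ is a chord at }x\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\alpha$ be the infimum of the heights of upper lines at $x$, and $\beta$ the
supremum of the heights of chords at $x$. Let $\cS^-_0$ consist of the members of
$\cS^-$ which equal $g$ outside a compact set. If $\ell$ is upper, the function
equal to $\ell$ on $J_h(\ell)$ and to $h$ elsewhere lies in $\cS^+$. If $\ell$ is
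a chord, the function equal to $\ell$ on $J_g(\ell)$ and to $g$ elsewhere lies in
$\cS^-_0$. Each takes the value $\ell(x)$ at $x$. Therefore
\[
v(x)\leq\alpha\leq\beta\leq\sup_{w\in\cS^-_0}w(x)\leq v(x),
\]
where the second inequality is Lemma \ref{alternative} and the last is Lemma
\ref{comparison}. So equality holds throughout. In particular, $v$ is both an
infimum and a supremum of continuous functions, and hence is continuous.

If $v(x)<h(x)$, choose a constant $k$ and an open interval $N\ni x$ with $v<k<h$
on $N$. For $u\in\cS^+$ the function $u\wedge k$ is locally concave, and so
concave, on $N$, since near each point either $u<h$ or $u>k$. Thus
$v=\inf_u(u\wedge k)$ is concave on $N$. In the same way, if $g<k<v$ on $N$, then
$v=\sup_{w\in\cS_0^-}(w\vee k)$ is convex on $N$. Hence $v\in\cS^+\cap\cS^-$.

It remains to find an upper line of height $v(x)$. If $v(x)=h(x)$, any slope will
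do. Otherwise let $J$ be the component of $\{v<h\}$ containing $x$, and take a
line with $\ell(x)=v(x)$ and $\ell\geq v$ on $\overline J$. Then $\ell\geq h$ at
any endpoint of $J$ in $(0,\infty)$, so $J_h(\ell)\subseteq J$ and $\ell$ is
upper.
\end{proof}

The rest of this section rewrites \eqref{minimax} in the notation of
\cite{Sexton}. The generalised differential $\partial^HG(x)$ of that paper is the
set of slopes of upper lines of height $g(x)$, and $\partial^GH(x)$ is the set of
slopes of lower lines of height $h(x)$. Let $\Gamma$ be the closure of
$\{(y,q):g(y)<q<h(y)\}$ in $(0,\infty)\times\R$. For a line $\ell$ at $x$, let
$N(\ell)$ be the component containing $x$ of
$\{x\}\cup\{y:(y,\ell(y))\in\Gamma\}$. This interval is closed in $(0,\infty)$,
and $g\leq\ell\leq h$ on it. Let $\cA^+_x(c)$ and $\cA^-_x(c)$ be the unions of
$N(\ell)$ over the upper and the lower lines at $x$ of slope $c$, respectively.
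The extended biconjugates are
\begin{equation}\label{transforms}
\begin{aligned}
g^{**}_h(x)&=\inf_{c\in\R}\ \sup_{y\in\cA^+_x(c)}\bigl(c(x-y)+g(y)\bigr),\\
h_{**}^g(x)&=\sup_{c\in\R}\ \inf_{y\in\cA^-_x(c)}\bigl(c(x-y)+h(y)\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{translation}
The inner supremum in the definition of $g^{**}_h(x)$ is the least height of an
upper line at $x$ of slope $c$.
\end{lemma}

\begin{proof}
A line fails to be upper exactly when \eqref{escape} holds for some $z$. This is
an open condition on $p$, so there is a lowest upper line $\ell$ of slope $c$. We
must show that $\ell-g$ has infimum $0$ on $\cA^+_x(c)$. It is non-negative on
$N(\ell)$. For a higher parallel line $\ell'$ we have $\ell<\ell'\leq h$ on
$N(\ell')$, so $N(\ell')\subseteq J_h(\ell)$ and $\ell\geq g$ there too.

Suppose that $\ell-g>\eta>0$ on $N(\ell)$. As $\Gamma$ contains every $(y,q)$
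with $g(y)<q\leq h(y)$, there are points with $\ell>h$ just beyond each endpoint
of $N(\ell)$ in $(0,\infty)$. So $N(\ell)$ lies in an interval on which
$\ell-g>\eta$, and at whose endpoints in $(0,\infty)$ we have $\ell>h$. For small
$\varepsilon\in(0,\eta)$ this interval contains $J_h(\ell-\varepsilon)$. Then
$\ell-\varepsilon$ is upper, contrary to the choice of $\ell$.
\end{proof}

A second pair of expressions is also used in \cite{Sexton}. Let
$\widehat\cA^-_x(c)$ be the union of $\{x\}\cup\overline{J_g(\ell)}$ over the
lines at $x$ of slope $c$ with $J_g(\ell)\subseteq J_h(\ell)$. Define
$\widehat\cA^+_x(c)$ by exchanging $J_g$ and $J_h$. The expressions are
\begin{equation}\label{supsup}
\sup_{c\in\R}\ \sup_{y\in\widehat\cA^-_x(c)}\bigl(c(x-y)+g(y)\bigr),\qquad
\inf_{c\in\R}\ \inf_{y\in\widehat\cA^+_x(c)}\bigl(c(x-y)+h(y)\bigr).
\end{equation}

\begin{theorem}\label{duality}
We have $g^{**}_h=\min\cS^+$ and $h^g_{**}=\max\cS^-$. Both functions lie in
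$\cS^+\cap\cS^-$, and
\begin{equation}\label{contact}
\{g^{**}_h=g\}=\{x:\partial^HG(x)\neq\emptyset\},\qquad
\{h_{**}^g=h\}=\{x:\partial^GH(x)\neq\emptyset\}.
\end{equation}
If in addition
\begin{equation}\label{pinch}
\liminf_{y\downarrow0}\,\bigl(h(y)-g(y)\bigr)=0,\qquad
\liminf_{y\uparrow\infty}\frac{h(y)-g(y)}{y}=0,
\end{equation}
then $g^{**}_h=h^g_{**}$. This function is then the only member of
$\cS^+\cap\cS^-$, and it equals both expressions in \eqref{supsup}.
\end{theorem}

\begin{proof}
Lemma \ref{translation} and Proposition \ref{envelope} give $g^{**}_h=v$. The
first identity in \eqref{contact} holds because the minimum in \eqref{minimax} is
attained. Reflection gives the statements about $h^g_{**}$, and shows that
$h^g_{**}(x)$ is the greatest height of a lower line at $x$. Every member of
$\cS^+\cap\cS^-$ thus lies between $g^{**}_h$ and $h^g_{**}$. Under
\eqref{pinch}, Lemma \ref{comparison} gives $h^g_{**}\leq g^{**}_h$.

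Each line $\ell$ in the definition of $\widehat\cA^-_x(c)$ is lower, and
$c(x-y)+g(y)\leq\ell(x)$ for $y\in\{x\}\cup\overline{J_g(\ell)}$. These lines
include the chords, for which equality holds at some such $y$. By
\eqref{minimax}, the first expression in \eqref{supsup} therefore lies between
$g^{**}_h(x)$ and $h^g_{**}(x)$. By reflection, so does the second.
\end{proof}

\begin{remark}
The statement differs from \cite[Theorem 14]{Sexton} in two respects. First, it is
assumed there that $h-g\to0$ at both $0$ and $\infty$, which implies
\eqref{pinch}. Second, the two families of sets in \eqref{transforms} are printed
there in the opposite order. This is a misprint. Heights of lower lines of slope
$c$ tend to $g(x)$ as $c\to\infty$, so the first formula with $\cA^-_x(c)$ would
always return $g(x)$. The conjugate which opens the proof in \cite{Sexton} pairs
$g$ with $\cA^+_x(c)$, as we do.
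\end{remark}

\section{Stackelberg and Nash equilibria}\label{games}

We return to the game, with $g$ and $h$ as in Section \ref{setting}. Put
$v=g^{**}_h$, $V=\widetilde v$ and
\[
\tau^*=\inf\{t\geq0:V(X_t)=G(X_t)\},\qquad
\sigma^*=\inf\{t\geq0:V(X_t)=H(X_t)\}.
\]
Each bound below compares the payoff, path by path, with $M^\ell$ for a single
line $\ell$.

\begin{theorem}\label{value}
Under \eqref{integ} the game has the value $V(x)=g^{**}_h(F(x))\,\psi(x)$, and
$R_x(\tau,\sigma^*)\leq V(x)$ for every $\tau$.
\end{theorem}

\begin{proof}
Let $\ell$ be a chord at $F(x)$, and let $\tau$ be the exit time of $F(X)$ from
$J_g(\ell)$. Then $H(X)>\widetilde\ell(X)$ before $\tau$, and
$G(X_\tau)=\widetilde\ell(X_\tau)$. So $Y(\tau,\sigma)\geq
M^\ell_{\tau\wedge\sigma}$ for every $\sigma$, and \eqref{sampling} gives
$R_x(\tau,\sigma)\geq\widetilde\ell(x)$. Taking the supremum over chords in
\eqref{minimax}, we obtain $\sup_\tau\inf_\sigma R_x\geq V(x)$.

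Since $\sup\inf\leq\inf\sup$, it remains to prove that
$R_x(\tau,\sigma^*)\leq V(x)$ for arbitrary $\tau$. If $V(x)=H(x)$, then
$\sigma^*=0$ and this is clear. Otherwise, $v$ is concave on the component of
$\{v<h\}$ containing $F(x)$. Let $\ell$ support it there from above at $F(x)$.
Then $G(X)\leq V(X)\leq\widetilde\ell(X)$ up to and including time $\sigma^*$,
and $H(X_{\sigma^*})=V(X_{\sigma^*})$ if $\sigma^*<\infty$. With
$\rho=\tau\wedge\sigma^*$, it follows that
\[
Y(\tau,\sigma^*)\leq M^\ell_\rho,\qquad M^\ell_{t\wedge\rho}\geq-Z\quad(t\geq0).
\]
On $[\rho=\infty]$ the first inequality is obtained by letting $t\to\infty$ in
$e^{-rt}G(X_t)\leq M^\ell_t$. Let $\rho_n\uparrow\infty$ be the exit times from
relatively compact open intervals which contain $x$ and increase to $I$. Fatou's
lemma and \eqref{sampling} give
\[
R_x(\tau,\sigma^*)\leq E_x\bigl[M^\ell_\rho\bigr]
\leq\liminf_{n}E_x\bigl[M^\ell_{\rho\wedge\rho_n}\bigr]
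=\widetilde\ell(x)=V(x).\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only an integrable lower bound for the payoffs, and the inequality
$\xi\leq\limsup_t e^{-rt}G(X_t)$. It therefore also applies when $0\leq G\leq H$
and the payoff at infinity is zero, with no integrability assumption. That case
is \cite[Theorem 2.5]{EV}.
\end{remark}

Assumption \eqref{boundary} lets the maximiser use a supporting line as well,
which gives the main result.

\begin{theorem}\label{nash}
Under \eqref{integ} and \eqref{boundary}, the value $V$ of the game belongs to
$\mathrm{Sup}[G,H)\cap\mathrm{Sub}(G,H]$ and satisfies
\[
V=\psi\cdot(g^{**}_h\circ F)=\psi\cdot(h_{**}^g\circ F)=\hat V=\check V .
\]
The times $\tau^*$ and $\sigma^*$ are the entry times of $X$ into
$\{x:\partial^HG(F(x))\neq\emptyset\}$ and
$\{x:\partial^GH(F(x))\neq\emptyset\}$ respectively, and they form a saddle point.
\end{theorem}

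\begin{proof}
By \eqref{laplace}, with $y=F(z)$,
\[
E_x\bigl[e^{-rT_z}(H-G)(X_{T_z});T_z<\infty\bigr]=
\begin{cases}
\psi(x)\,\bigl(h(y)-g(y)\bigr),& z<x,\\
\varphi(x)\,\bigl(h(y)-g(y)\bigr)/y,& z>x.
\end{cases}
\]
As $z$ tends to $a$ or $b$ we have $T_z\to\infty$ a.s., so the left side tends to
$0$ by \eqref{integ}, \eqref{boundary} and dominated convergence. Thus
\eqref{pinch} holds, and Theorems \ref{duality} and \ref{value} give every
assertion except the saddle point property.

For that, by Theorem \ref{value}, it suffices to show that
$R_x(\tau^*,\sigma)\geq V(x)$ for every $\sigma$. If $V(x)=G(x)$, then $\tau^*=0$
and equality holds. Otherwise, $v$ is convex on the component of $\{v>g\}$
containing $F(x)$. Let $\ell$ support it there from below at $F(x)$. Then
$\widetilde\ell(X)\leq V(X)\leq H(X)$ up to and including time $\tau^*$, and
$G(X_{\tau^*})=V(X_{\tau^*})$ if $\tau^*<\infty$. Moreover
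$\xi=\lim_te^{-rt}H(X_t)$ by \eqref{boundary}. With $\rho=\tau^*\wedge\sigma$ we
get $Y(\tau^*,\sigma)\geq M^\ell_\rho$ and $M^\ell_{t\wedge\rho}\leq Z$. With
$\rho_n$ as before, Fatou's lemma yields
\[
R_x(\tau^*,\sigma)\geq E_x\bigl[M^\ell_\rho\bigr]
\geq\limsup_nE_x\bigl[M^\ell_{\rho\wedge\rho_n}\bigr]=V(x).\qedhere
\]
\end{proof}

We finish with the game option of \cite{Ky}, which shows why the weaker condition
\eqref{pinch} is useful.

\begin{example}[Cancellable put]
Let $dX_t=rX_t\,dt+\nu X_t\,dW_t$, $G(x)=(K-x)^+$ and $H=G+\delta$, where
$\nu,K,\delta>0$. Then $\varphi(x)=x$ and $\psi(x)=x^{-2r/\nu^2}$. With
$\theta=2r/(2r+\nu^2)$,
\[
g(y)=(Ky^{\theta}-y)^+,\qquad h(y)=g(y)+\delta y^{\theta}.
\]
Here $h-g$ is unbounded, but \eqref{pinch} holds. Put $k=F(K)$ and suppose that
$h(k)<\max g$. As $g$ is strictly concave on $(0,k]$, its tangent at some
$y^*\in(0,k)$ passes through $(k,h(k))$ and has negative slope. Let $u$ equal $g$
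on $(0,y^*]$, this tangent on $[y^*,k]$, and $h(k)$ on $[k,\infty)$. Since $h$ is
concave on $(0,k]$ and strictly increasing afterwards, $u<h$ except at $k$. Also
$u$ is concave on each side of $k$, and convex on $\{u>g\}=(y^*,\infty)$. Thus
$u\in\cS^+\cap\cS^-$, and $u=v$ by Theorem \ref{duality}. Theorem \ref{nash} gives
the saddle point $\tau^*=\inf\{t\geq0:X_t\leq F^{-1}(y^*)\}$, $\sigma^*=T_K$.
\end{example}

\end{document}
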